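# A Short Proof of the Central Limit Theorem for Auxiliary Sequential Monte Carlo with Multinomial Resampling

Claude

*Autonomous unpublished manuscript*

## Summary

Johansen and Doucet (2007) gave a central limit theorem, with an explicit variance, for the auxiliary particle filter and for auxiliary sequential Monte Carlo samplers. We prove it by one short induction. As in their work, the time horizon is fixed and multinomial resampling takes place at every step. We assume only that the importance weights and the target expectation exist and that the stated variance is finite.

The idea is to state the induction hypothesis for test functions $\sqrt N h+b_N$, where $N$ is the number of particles and $b_N$ converges in $L^1$. Computing a conditional characteristic function produces test functions of the same form one step earlier. As a result, no separate law of large numbers, Lindeberg condition or previously established central limit theorem is needed.

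**Key words:** Auxiliary particle filter, Central limit theorem, Characteristic functions, Sequential Monte Carlo.

## 1. Introduction

This note gives an elementary proof of the main result of Johansen and Doucet [9]. That result has two forms. Their Proposition 2.2.1 concerns sequential importance sampling with resampling (SISR) and the auxiliary particle filter (APF), and is deduced from the central limit theorem of Chopin [3]. Their Theorem 3.3.2 concerns auxiliary sequential Monte Carlo (ASMC) samplers, and is deduced from that of Del Moral [4]. We prove both forms without either theorem.

In section 2 we state the result for a generic algorithm, specialise it to the two filters and compare the argument with earlier ones. Section 3 treats ASMC samplers.

The whole limit argument is Proposition A.1 in appendix A. Its tools are dominated convergence, Slutsky's lemma, the continuous mapping theorem and Lévy's continuity theorem. Appendix B identifies the variance with the expressions in [9].

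## 2. Particle Filters

### 2.1 Introduction

Consider a hidden Markov chain with initial density $\mu$ and transition density $f$, observed through a likelihood $g$. Write $x_{1:k}=(x_1,\dots,x_k)$. For fixed observations, the aim is to integrate a function against

$$p(x_{1:t}|y_{1:t})\propto\mu(x_1)g(y_1|x_1)\prod_{k=2}^t f(x_k|x_{k-1})g(y_k|x_k).$$

The APF of Pitt and Shephard [11] uses the next observation when choosing which particles to keep. Like [9], we study the version of [1], which resamples once per step. We take from [9] the observation that this is an SISR algorithm for modified targets, followed by an importance correction.

Central limit theorems for particle filters go back to Del Moral and Guionnet [6], and a martingale treatment is given in [4, Chapter 9]. Simpler proofs by induction were found by Chopin [3] and Künsch [10]. Douc and Moulines [7] developed a general theory for weighted samples, and the APF is also analysed in [8]. Chan and Lai [2, Theorem 1] used martingales to prove asymptotic normality of the particle filter whenever the limiting variance is finite, so that hypothesis is not new here.

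The closest argument to ours is Künsch's. It too uses induction on time, characteristic functions and the fact that each generation is conditionally i.i.d. Our contribution is the induction hypothesis of Proposition A.1, which we have not seen used before. Section 2.3 explains which steps it removes.

### 2.2 SISR and APF

#### 2.2.1 A Generic Algorithm

Write $\lambda(\psi)=\int\psi\,d\lambda$. Fix $t\ge1$ and measurable spaces $E_1,\dots,E_t$, and put $E_{1:k}=E_1\times\dots\times E_k$. The algorithm is specified by:

- a probability $K_1$ on $E_1$ and Markov kernels $K_k(x_{1:k-1},dx_k)$ for $2\le k\le t$;
- intermediate target probabilities $\nu_k$ on $E_{1:k}$ for $k<t$;
- a final target probability $\Pi$ on $E_{1:t}$.

Define

$$\rho_1=K_1,\qquad \rho_k(dx_{1:k})=\nu_{k-1}(dx_{1:k-1})K_k(x_{1:k-1},dx_k).$$

**Assumption 1.** The importance weights exist: $\nu_k\ll\rho_k$ for $k<t$, and $\Pi\ll\rho_t$.

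Choose finite, nonnegative versions of $W_k=d\nu_k/d\rho_k$ and $w=d\Pi/d\rho_t$. An implementation needs them only up to constant factors.

*At time 1.* Draw $X_1^{(1)},\dots,X_1^{(N)}$ independently from $K_1$.

*At time $k\ge2$.* Given the past, generate the paths $X_k^{(1)},\dots,X_k^{(N)}\in E_{1:k}$ independently. For each, select a path $X_{k-1}^{(j)}$ with probability proportional to $W_{k-1}(X_{k-1}^{(j)})$ and append a draw from $K_k(X_{k-1}^{(j)},\cdot)$.

This is multinomial resampling followed by propagation. For real $\varphi\in L^1(\Pi)$, the estimator of $\bar\varphi=\Pi(\varphi)$ is

$$\hat\varphi^N=\frac{\rho_t^N(w\varphi)}{\rho_t^N(w)},\qquad\text{where}\quad \rho_k^N=\frac1N\sum_{j=1}^N\delta_{X_k^{(j)}}.\tag{2.1}$$

Weights are allowed to vanish. If all the weights in a generation do so, the algorithm stops and the later measures $\rho_k^N$ are set to zero. A ratio with zero denominator is read as zero.

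#### 2.2.2 The Two Filters

Both filters take $\Pi=p(x_{1:t}|y_{1:t})$ and use proposal densities $q_1(x_1)$ and $q_k(x_k|x_{k-1})$. They differ in their intermediate targets:

$$\begin{aligned}
\text{SISR:}\quad&\nu_k(x_{1:k})=p(x_{1:k}|y_{1:k}),\\
\text{APF:}\quad&\nu_k(x_{1:k})=\hat p(x_{1:k}|y_{1:k+1})\propto p(x_{1:k}|y_{1:k})\,\hat p(y_{k+1}|x_k).
\end{aligned}\tag{2.2}$$

Here $\hat p(y_{k+1}|x_k)$ is a chosen approximation to the predictive likelihood. For the APF with $t\ge2$,

$$w\propto\frac{g(y_t|x_t)f(x_t|x_{t-1})}{\hat p(y_t|x_{t-1})\,q_t(x_t|x_{t-1})},$$

and for SISR the factor $\hat p$ is absent. Thus (2.1) gives the estimators (2.2) and (2.4) of [9].

#### 2.2.3 Convergence Results

Let $\Pi_k$ be the marginal of $\Pi$ on $E_{1:k}$, and put

$$w_k=\frac{d\Pi_k}{d\rho_k},\qquad m_k(x_{1:k})=\mathbb E_\Pi[\varphi\mid x_{1:k}]-\bar\varphi .$$

The densities $w_k$ exist under Assumption 1, as shown in appendix B. The symbol $\Rightarrow$ denotes convergence in distribution as $N\to\infty$, and $\mathcal N(a,0)$ is the point mass at $a$.

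**Theorem 2.1.** *For the algorithm of section 2.2.1, suppose that Assumption 1 holds, that $\varphi\in L^1(\Pi)$, and that*

$$\sigma^2=\sum_{k=1}^t\rho_k(w_k^2m_k^2)\tag{2.3}$$

*is finite. Then $\sqrt N(\hat\varphi^N-\bar\varphi)\Rightarrow\mathcal N(0,\sigma^2)$.*

*Outline of Proof.* We find the limit law of $\rho_k^N(\sqrt Nh+b_N)$ for centred $h$ and $L^1$-convergent $b_N$. Its conditional characteristic function is exactly $(1+Z_N/N)^N$, where $Z_N$ is a ratio of averages of the same type at time $k-1$. The induction hypothesis gives $Z_N\Rightarrow Z$, and $\mathbb E e^Z$ is the required normal characteristic function. The complete proof is in appendices A and B.1.

**Proposition 2.2** ([9, Proposition 2.2.1]). *For either filter in (2.2), suppose that Assumption 1 holds and that $\varphi$ is integrable under $p(x_{1:t}|y_{1:t})$. Then $\sqrt N(\hat\varphi^N-\bar\varphi)\Rightarrow\mathcal N(0,\sigma^2)$ whenever*

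$$\sigma^2=\sum_{k=1}^t\int\frac{p(x_{1:k}|y_{1:t})^2}{\rho_k(x_{1:k})}\left(\int\varphi(x_{1:t})\,p(x_{k+1:t}|y_{k+1:t},x_k)\,dx_{k+1:t}-\bar\varphi\right)^2dx_{1:k}\tag{2.4}$$

*is finite. For $k=t$ the inner integral means $\varphi(x_{1:t})$. The denominators are $\rho_1=q_1$ and, for $k\ge2$,*

$$\rho_k(x_{1:k})=\begin{cases}p(x_{1:k-1}|y_{1:k-1})\,q_k(x_k|x_{k-1})&\text{for SISR},\\ \hat p(x_{1:k-1}|y_{1:k})\,q_k(x_k|x_{k-1})&\text{for the APF}.\end{cases}$$

**Corollary.** *Suppose also that the APF is perfectly adapted, so that $q_1=p(x_1|y_1)$, $q_k=p(x_k|y_k,x_{k-1})$ and $\hat p(y_k|x_{k-1})=p(y_k|x_{k-1})$. Then the denominators in (2.4) are $p(x_{1:k}|y_{1:k})$.*

**Remark.** The regularity conditions of [9] are taken from [3], which imposes recursive moment conditions of order $2+\delta$, and from [4], which works with bounded weights and test functions. In both settings the weights and $\bar\varphi$ exist. Convergence to $\mathcal N(0,\sigma^2)$ also presupposes that $\sigma^2$ is finite. Our statements therefore cover every case of the central limit theorems in [9]. For bounded weights and bounded $\varphi$, finiteness follows at once from (B.1).

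### 2.3 Discussion

The earlier inductive proofs [3, 7, 10] split the error into a new sampling error and an error inherited from the past. Three tasks follow:

1. Prove a law of large numbers for the particles, so that the conditional variance of the new error converges.
2. Prove a conditional central limit theorem for that error, whose summands have a random law depending on $N$. For unbounded functions this needs control of their tails.
3. Combine this conditional limit with the limit of the inherited error.

The martingale proof in [2] likewise needs a law of large numbers and a tail estimate (Lemma 2 there) before it can pass to a normal limit.

In Proposition A.1 the error is never split and no conditional variance is formed. The weak law of large numbers is the case $h=0$, so it needs no argument of its own. Tail control is replaced by one use of dominated convergence under the deterministic measure $\rho_k$. The proof is therefore the same for bounded and unbounded weights. The induction starts on a one-point space, so even the i.i.d. limit theorems are not assumed.

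The expansion of the exponential is the classical one, and at time 1 our argument reduces to the usual Fourier proofs of the Lindeberg–Lévy theorem and Khinchin's weak law. The operators $Q_k$ below are the normalised Feynman–Kac operators of [4], and the resulting form of the variance appears in [3, equation (9)].

The method relies on each generation being conditionally i.i.d. We make no claim about other resampling schemes or about almost sure convergence.

## 3. Auxiliary Sequential Monte Carlo Samplers

### 3.1 Background

An SMC sampler [5] is built from probabilities $\mu_k$ on $E_k$, an initial proposal $K_1$, forward Markov kernels $K_k(x_{k-1},dx_k)$ and backward Markov kernels $L_{k-1}(x_k,dx_{k-1})$. Its particles move according to $K_k$ and receive the weights

$$W_1=\frac{d\mu_1}{dK_1},\qquad W_k(x_{k-1},x_k)=\frac{\mu_k(dx_k)L_{k-1}(x_k,dx_{k-1})}{\mu_{k-1}(dx_{k-1})K_k(x_{k-1},dx_k)}.\tag{3.1}$$

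The ASMC sampler of [9] uses these particles to estimate $\bar\varphi=\pi_t(\varphi)$ for a probability $\pi_t\ll\mu_t$. With $\widetilde W_t=d\pi_t/d\mu_t$, its estimator is

$$\pi_t^N(\varphi)=\frac{\rho_t^N(W_t\widetilde W_t\varphi)}{\rho_t^N(W_t\widetilde W_t)},$$

where $\rho_t^N$ is the empirical measure of the particle paths before resampling at time $t$.

### 3.2 Convergence Results

Define

$$\widetilde\pi_t(dx_{1:t})=\pi_t(dx_t)\prod_{s=1}^{t-1}L_s(x_{s+1},dx_s).$$

Write $\widetilde\pi_t(x_k)$ for its $k$th marginal, and put $M_k(x_k)=\mathbb E_{\widetilde\pi_t}[\varphi(x_t)\mid x_k]-\bar\varphi$. In particular, $M_t=\varphi-\bar\varphi$.

**Theorem 3.1** ([9, Theorem 3.3.2]). *Consider an ASMC sampler with multinomial resampling at every step. Suppose that the derivatives (3.1) and $\widetilde W_t$ exist and that $\varphi\in L^1(\pi_t)$. Then $\sqrt N(\pi_t^N(\varphi)-\bar\varphi)\Rightarrow\mathcal N(0,\sigma^2)$ whenever*

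$$\sigma^2=\int\frac{\widetilde\pi_t(x_1)^2}{K_1(x_1)}M_1(x_1)^2dx_1+\sum_{k=2}^t\int\frac{[\widetilde\pi_t(x_k)L_{k-1}(x_k,x_{k-1})]^2}{\mu_{k-1}(x_{k-1})K_k(x_{k-1},x_k)}M_k(x_k)^2dx_{k-1:k}\tag{3.2}$$

*is finite.*

We have kept the density notation of [9]. For general measures $\alpha\ll\beta$, the expression $(\alpha^2/\beta)\,dx$ stands for $(d\alpha/d\beta)^2d\beta$. Kernels without densities are therefore allowed.

**Remark.** The variance (3.2), like that in [9], belongs to the estimator computed before resampling. To treat the estimator computed afterwards, apply Theorem 2.1 with an extra step in which $E_{t+1}$ is a single point. This adds the term $\mu_t(\widetilde W_t^2M_t^2)$, which must then also be finite.

## A. The Inductive Proof

We work with the algorithm of section 2.2.1 under Assumption 1. Add a time 0 at which all particles sit at a single point, the empty path. Let $\rho_0=\rho_0^N$ be the unit mass there, and let $W_0=1$. For $1\le k\le t$ define

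$$Q_k\psi(x_{1:k-1})=W_{k-1}(x_{1:k-1})\int K_k(x_{1:k-1},dx_k)\,\psi(x_{1:k}).$$

By the definition of $\rho_k$, every $\psi\in L^1(\rho_k)$ satisfies

$$\rho_{k-1}(Q_k\psi)=\rho_k(\psi),\qquad\rho_{k-1}(|Q_k\psi|)\le\rho_k(|\psi|).\tag{A.1}$$

Let $\mathcal F_{k-1}$ be generated by the particles up to time $k-1$. Given $\mathcal F_{k-1}$, and unless the algorithm has stopped, the particles at time $k$ are i.i.d. with

$$\mathbb E[\psi(X_k^{(j)})\mid\mathcal F_{k-1}]=\frac{\rho_{k-1}^N(Q_k\psi)}{\rho_{k-1}^N(W_{k-1})}\qquad\text{for bounded }\psi.\tag{A.2}$$

If $\rho_k(A)=0$, then $Q_k1_A=0$ holds $\rho_{k-1}$-almost everywhere. By (A.2) and induction, the particles almost surely avoid $A$. We may therefore identify functions that agree almost everywhere.

For real $h\in L^1(\rho_k)$, define

$$v_0=0,\qquad v_k(h)=\rho_k(h^2)+v_{k-1}(Q_kh).$$

**Proposition A.1.** *Let $0\le k\le t$, and let $h,b,b_1,b_2,\dots$ be nonrandom real functions in $L^1(\rho_k)$. Suppose that $\rho_k(h)=0$, that $v_k(h)<\infty$, and that $b_N\to b$ in $L^1(\rho_k)$. Then*

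$$S_N:=\rho_k^N(\sqrt N\,h+b_N)\Rightarrow\mathcal N\big(\rho_k(b),v_k(h)\big).$$

*Proof.* For $k=0$ we have $h=0$, and $S_N=b_N$ is a sequence of numbers converging to $b$.

Let $k\ge1$ and assume the result for $k-1$. Fix $u\in\mathbb R$ and put

$$\psi_N=N\left(e^{iu(h/\sqrt N+b_N/N)}-1\right).$$

Since $e^{iuS_N}=\prod_j\big(1+\psi_N(X_k^{(j)})/N\big)$, conditional independence and (A.2) give

$$\mathbb E[e^{iuS_N}\mid\mathcal F_{k-1}]=\Big(1+\frac{Z_N}N\Big)^N,\qquad Z_N=\frac{\rho_{k-1}^N(Q_k\psi_N)}{\rho_{k-1}^N(W_{k-1})}.\tag{A.3}$$

This also holds if the algorithm has stopped, because then $S_N=Z_N=0$.

Next we claim that

$$\psi_N=iu\sqrt N\,h+r_N,\qquad\text{where } r_N\to r:=iub-\tfrac12u^2h^2\ \text{ in }L^1(\rho_k).\tag{A.4}$$

Replacing $b_N$ by $b$ changes $\psi_N$ by at most $|u||b_N-b|$, so it suffices to check this for $b_N=b$. In that case $r_N\to r$ pointwise by Taylor's formula. The inequality $|e^{i(\alpha+\beta)}-1-i\alpha|\le|\beta|+\alpha^2/2$, valid for real $\alpha$ and $\beta$, gives $|r_N|\le|ub|+u^2h^2/2$. Dominated convergence proves (A.4).

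By (A.1), it follows that

$$Q_k\psi_N=iu\sqrt N\,Q_kh+Q_kr_N,\qquad Q_kr_N\to Q_kr\ \text{ in }L^1(\rho_{k-1}).$$

Moreover, $\rho_{k-1}(Q_kh)=0$ and $v_{k-1}(uQ_kh)=u^2v_{k-1}(Q_kh)<\infty$. The induction hypothesis thus applies to the imaginary part of $Q_k\psi_N$. It also applies, with zero $\sqrt N$ term, to the real part and to $W_{k-1}$. With $Y\sim\mathcal N(\rho_k(b),v_{k-1}(Q_kh))$, it gives

$$\rho_{k-1}^N(\operatorname{Im}Q_k\psi_N)\Rightarrow uY,\qquad\rho_{k-1}^N(\operatorname{Re}Q_k\psi_N)\Rightarrow-\tfrac12u^2\rho_k(h^2),\qquad\rho_{k-1}^N(W_{k-1})\Rightarrow1.$$

The last two limits are constants, so Slutsky's lemma yields $Z_N\Rightarrow Z:=iuY-\tfrac12u^2\rho_k(h^2)$.

Since $(1+z/N)^N\to e^z$ uniformly on compact subsets of $\mathbb C$, we obtain $(1+Z_N/N)^N\Rightarrow e^Z$. By (A.3) these variables have modulus at most one, so their expectations converge:

$$\mathbb E e^{iuS_N}\to\mathbb E e^Z=\exp\big(iu\rho_k(b)-\tfrac12u^2v_k(h)\big).$$

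Lévy's continuity theorem completes the induction. ∎

## B. The Variance Expressions

### B.1 The Generic Algorithm

*Proof of Theorem 2.1.* For measurable $A\subseteq E_{1:k-1}$ and $\psi\in L^1(\rho_k)$, (A.1) gives

$$\rho_{k-1}(1_AQ_k\psi)=\rho_k(1_{A\times E_k}\psi).$$

Thus $Q_k$ sends the $\rho_k$-density of a finite signed measure to the $\rho_{k-1}$-density of its marginal. Applied repeatedly to $\Pi$, this shows that the densities $w_k$ exist.

Now put $h=w(\varphi-\bar\varphi)$. This is the density of the signed measure $(\varphi-\bar\varphi)\Pi$, whose marginal on $E_{1:k}$ is $m_k\Pi_k$. Hence

$$Q_{k+1}\cdots Q_th=w_km_k,\qquad 1\le k\le t,\tag{B.1}$$

and so $v_t(h)=\sigma^2$. Also $\rho_t(h)=0$ and $\rho_t(w)=1$. Proposition A.1 gives $\sqrt N\rho_t^N(h)\Rightarrow\mathcal N(0,\sigma^2)$ and $\rho_t^N(w)\Rightarrow1$. On the event $\{\rho_t^N(w)>0\}$, whose probability tends to one,

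$$\sqrt N(\hat\varphi^N-\bar\varphi)=\frac{\sqrt N\rho_t^N(h)}{\rho_t^N(w)}.$$

The result follows from Slutsky's lemma. ∎

### B.2 The Filters

*Proof of Proposition 2.2 and its Corollary.* Here $\Pi_k$ has density $p(x_{1:k}|y_{1:t})$. By the Markov property, the conditional density of $x_{k+1:t}$ given $x_{1:k}$ under $\Pi$ is $p(x_{k+1:t}|y_{k+1:t},x_k)$. With the targets (2.2), formula (2.3) is therefore (2.4). Under perfect adaptation,

$$\rho_k(x_{1:k})=p(x_{1:k-1}|y_{1:k})\,p(x_k|y_k,x_{k-1})=p(x_{1:k}|y_{1:k}).\qquad∎$$

### B.3 The Samplers

*Proof of Theorem 3.1.* In Theorem 2.1 take

$$\nu_k(dx_{1:k})=\mu_k(dx_k)\prod_{s<k}L_s(x_{s+1},dx_s),\qquad\Pi=\widetilde\pi_t.$$

For $k\ge2$, the measures $\rho_k$, $\nu_k$ and $\Pi_k$ share the conditional law $\prod_{s\le k-2}L_s(x_{s+1},dx_s)$ of $x_{1:k-2}$ given $(x_{k-1},x_k)$. Their relative densities are therefore those of their $(x_{k-1},x_k)$-marginals. It follows that $d\nu_k/d\rho_k$ is the weight (3.1), that $w=W_t\widetilde W_t$, and that

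$$w_1=\frac{\widetilde\pi_t(dx_1)}{K_1(dx_1)},\qquad w_k=\frac{\widetilde\pi_t(dx_k)L_{k-1}(x_k,dx_{k-1})}{\mu_{k-1}(dx_{k-1})K_k(x_{k-1},dx_k)}\quad(k\ge2).$$

In particular, the generic algorithm is the ASMC sampler and $\hat\varphi^N=\pi_t^N(\varphi)$. Under $\widetilde\pi_t$, the variables $x_{1:k-1}$ and $x_t$ are conditionally independent given $x_k$, so $m_k=M_k$. Hence (2.3) is (3.2). ∎
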